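\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\V}{\mathcal V}
\newcommand{\one}{\mathbf 1}

\title{\bf Sharp Entropy Thresholds for Power-One Online LLM Watermark Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online watermark detector should control its false alarm probability at all times and should eventually flag watermarked text. Luo et al.\ (2026) obtained both properties for the Gumbel-max watermark when the next-token distributions are $m$-dependent and uniformly nondegenerate. We remove both assumptions and determine how much cumulative entropy $A_T$ is needed for power one. A single e-process, with two running sums and no tuning parameter, has positive log-growth whenever the entropy rate is positive. For every autoregressive model it has power one if, for some constant $C$, $A_T\ge\sigma\sqrt T(\sqrt{2\log\log T}-C)$ infinitely often. No detector has this guarantee once $C$ is replaced by a function tending to infinity. If the generator can react to past watermark statistics, the critical value of $\limsup A_T/\sqrt{T\log\log T}$ rises from $\sqrt2\,\sigma$ to exactly $(1+\sqrt2)\sigma$, and the same e-process attains it. If $A_T\ge g(T)$ for all large $T$, power one can be guaranteed if and only if $\sum_T g(T)^2/T^2=\infty$. Here $\sigma^2=\pi^2/6$ for detectors based on the Gumbel-max pivot. Over all unbiased token-level watermarks and all detectors on a vocabulary of size $N$, the sharp value is $\sigma^2=(1-1/N)\pi^2/6$, and Gumbel-max attains it.
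\end{abstract}

\noindent{\it Keywords: Watermark Detection; E-processes; Tests of Power One; Law of the Iterated Logarithm; Large Language Models}

\section{Introduction}\label{sec:intro}

Large language models (LLMs) increasingly produce long streams of output, including code, tool calls and quoted material. Much of this output is nearly determined by its context, and the passages where the model has a real choice can be rare and irregularly placed. A watermark that preserves the distribution of the model can leave a signal only in those passages. It is therefore important to know how little randomness a stream can contain while its origin can still be established.

A statistical watermark \citep{aaronson,kirchenbauer,kuditipudi} selects the token $W_t=S(P_t,\zeta_t)$ from the next-token prediction (NTP) distribution $P_t$ and a keyed pseudo-random variable $\zeta_t$. The detector knows $\zeta_t$ but not $P_t$. At a fixed length $T$, cumulative entropy of order $\sqrt T$ suffices for detection \citep{aaronson,christ}. \citet{li2025} developed the pivotal formulation and found minimax scores when the NTP distributions stay away from point masses, and \citet{li2024} obtained detection boundaries under edits. \citet{lattimore} gave nearly matching fixed-horizon bounds in terms of a finer, entropy-like functional, with a lower bound for i.i.d.\ NTP distributions.

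E-processes allow the stream to be monitored without a horizon. \citet{su} introduced adaptive e-processes for watermark pivots, \citet{huang} found the optimal growth rate when the model is close to a known anchor distribution, and \citet{ma} studied Bayesian mixtures. Our starting point is the constant-memory e-process of \citet{luo}. Their main theorem assumes that $(P_t)$ is $m$-dependent and that $\max_wP_t(w)$ is uniformly bounded away from one. It concludes that, for some value of a tuning parameter, the e-process has positive log-growth and hence rejects with probability one. The power analysis of \citet{su} starts from essentially the same two assumptions. The first excludes long memory, and the second excludes even one forced token. The general characterization of power-one testability by \citet{ramdas2026} concerns i.i.d.\ observations, so it does not cover these situations either. We are led to the following question:
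\begin{quote}
With no restriction on dependence, how fast must the entropy of a token stream accumulate for an anytime-valid detector to find the watermark with probability one?
\end{quote}
We give sharp answers in terms of $A_T=\sum_{t\le T}H(P_t)$, where $H$ is Shannon entropy. The contributions are as follows.

\begin{itemize}[leftmargin=*]
\item \textbf{Evidence growth under arbitrary dependence.}
We construct a constant-memory e-process with no tuning parameter and bound its growth explicitly, path by path, in terms of $A_T$. The conclusions of \citet{luo} hold for it as soon as $\liminf A_T/T>0$ (Theorem~\ref{thm:growth}).

\item \textbf{The threshold for power one.}
For autoregressive models, it is enough that $A_T$ reach $\sigma\sqrt T(\sqrt{2\log\log T}-C)$ along an arbitrarily sparse sequence of times. This is sharp up to the additive constant $C$ (Theorem~\ref{thm:blind}). When a lower bound on $A_T$ holds at all large times, an integral test decides whether power one is possible (Theorem~\ref{thm:integral}).

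\item \textbf{The exact cost of feedback.}
A generator that sees past watermark statistics can hide more entropy, by a factor of exactly $1+1/\sqrt2$. The same e-process is optimal against such generators (Theorem~\ref{thm:feedback}).
\end{itemize}
Each threshold is proved in two settings: for Gumbel-max detectors that use only the pivot, and for arbitrary unbiased decoders and detectors.

Several of our tools are classical. The independence of the Gumbel maximum and its location is standard \citep{maddison}, and the pivot law appears in \citet{fernandez}. We use the reflected sum of \citet{page} and the iterated-logarithm mixture of \citet{robbins}. The need for an iterated logarithm in power-one testing goes back to \citet{farrell}. Our lower bounds draw on \citet{kakutani} and on sparse mixture detection \citep{ingster,donoho}. Symmetric priors on $P_t$, and rare random tokens placed among forced ones, both appear in \citet{lattimore}. To our knowledge, the thresholds themselves and the effect of feedback are new. The paper is theoretical, and all proofs are in the Appendix.

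\section{Preliminaries}\label{sec:prelim}

\subsection{E-values and e-processes}

An e-value is a nonnegative statistic with null expectation at most one, and an e-process is an adapted process that yields an e-value at every stopping time \citep{ramdaswang}. All e-processes constructed here are nonnegative null supermartingales with $M_0=1$. By Ville's inequality, the rule
\[
\tau_\alpha=\inf\{t\ge1:M_t\ge1/\alpha\}
\]
then stops with null probability at most $\alpha$. On the event $\{\sup_tM_t=\infty\}$ it stops for every $\alpha\in(0,1)$. We establish power one by showing that this event occurs almost surely.

\subsection{Problem formulation}

Let $\V$ be a vocabulary of size $N\ge2$. As in \citet{luo}, the variables $\zeta_t$ are idealized as i.i.d. Let $\Xi$ be a random seed, independent of $(\zeta_t)$ and hidden from the detector, which contains the prompt and any private randomness of the model. Let $\F_t$ be generated by $\Xi$ and $(W_s,\zeta_s)_{s\le t}$. A measurable decoder $S$ is \emph{unbiased} if $S(P,\zeta_t)$ has law $P$ for every distribution $P$ on $\V$. The hypotheses are
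\[
H_0:\ \zeta_t\text{ is independent of }(\F_{t-1},W_t)\text{ for all }t,
\qquad
H_1:\ W_t=S(P_t,\zeta_t)\text{ for all }t.
\]
For the Gumbel-max decoder, $\zeta_t=(U_{t,w})_{w\in\V}$ has independent uniform coordinates. With $z_{t,w}=-\log U_{t,w}$, the token is $W_t=\arg\min_w z_{t,w}/P_t(w)$ and the pivot is $Y_t=U_{t,W_t}$.

\begin{definition}
A model $(P_t)_{t\ge1}$ is \emph{adapted} if each $P_t$ is $\F_{t-1}$-measurable. It is \emph{key-blind} if each $P_t$ is a function of $(\Xi,W_1,\dots,W_{t-1})$.
\end{definition}

Every autoregressive language model is key-blind, whatever its context length. Adapted models also allow feedback, as when an agent sees the token-level scores of a monitor and changes its prompt or temperature in response.

We treat two experiments together. Each has its own observations $O_t$ and constant $\sigma$.
\begin{itemize}[leftmargin=*]
\item In the \emph{pivot experiment}, the decoder is Gumbel-max, $O_t=Y_t$, and $\sigma^2=\pi^2/6$. This is the reduced problem of \citet{luo}.
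\item In the \emph{full experiment}, $O_t=(W_t,\zeta_t)$ and $\sigma^2=(1-1/N)\pi^2/6$. Positive results use the Gumbel-max decoder. Negative results hold for every unbiased decoder.
\end{itemize}
Every statement below holds in both experiments. Randomized decoders are covered by the negative results, since their private randomness can be added to $\zeta_t$.

Let $\PP_0$ be the null law under which the tokens are i.i.d.\ uniform and independent of $(\zeta_t)$.

\begin{definition}
A model is \emph{$\varepsilon$-hidden} if the laws of the entire sequence $(O_t)_{t\ge1}$ under $H_1$ and under $\PP_0$ are within $\varepsilon$ in total variation.
\end{definition}

Against an $\varepsilon$-hidden model, every level-$\alpha$ test has power at most $\alpha+\varepsilon$, even if it stores the whole infinite stream.

\section{Online Watermark Detection}\label{sec:method}

\subsection{A token-level score}

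Write $\gamma$ for Euler's constant. We score token $t$ by
\begin{equation}\label{eq:score}
X_t=\begin{cases}
-\log z_{t,W_t}-\gamma=-\log(-\log Y_t)-\gamma&\text{(pivot experiment)},\\[2pt]
-\log z_{t,W_t}+N^{-1}\sum_{v\in\V}\log z_{t,v}&\text{(full experiment)}.
\end{cases}
\end{equation}
Under $H_0$, the score is independent of $\F_{t-1}$ and has a fixed law $\nu$ with mean zero and variance $\sigma^2$. For $|\lambda|<1$, put
\[
\psi_0(\lambda)=\log\Gamma(1-\lambda)-\gamma\lambda=\sum_{k\ge2}\frac{\lambda^k}{k}\sum_{j\ge1}j^{-k}.
\]
The cumulant generating function $\psi$ of $\nu$ is $\psi_0(\lambda)$ in the pivot experiment and $\psi_0((1-1/N)\lambda)+(N-1)\psi_0(-\lambda/N)$ in the full experiment. Its Taylor coefficients are nonnegative in both cases, because $(N-1)^k\ge N-1$. Hence $\psi$ increases on $[0,1)$, and
\begin{equation}\label{eq:psi}
\psi(\pm a\lambda)\le a^2\psi(\lambda)\quad(0\le a\le1,\ 0\le\lambda<1),
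\qquad
0\le\psi(\lambda)-\tfrac12\sigma^2\lambda^2=O(\lambda^3)\quad(\lambda\downarrow0).
\end{equation}
Under watermarking, the score splits into null noise and a nonnegative signal whose mean is the entropy.

\begin{proposition}\label{prop:split}
Under the Gumbel-max alternative with any adapted model, $X_t=\xi_t+\ell_t$ for $\F_t$-measurable variables with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\xi_t$ has law $\nu$ and is independent of $(\F_{t-1},W_t)$.
\item $\ell_t\ge0$, $\E[\ell_t\mid\F_{t-1}]=H(P_t)$, and $\E[e^{\ell_t/8}\mid\F_{t-1}]$ is bounded by a constant depending only on $N$.
\item If the model is key-blind, the sequence $(\xi_t)$ is independent of the sequence $(P_t)$.
\end{enumerate}
In the pivot experiment, $\ell_t=-\log P_t(W_t)$.
\end{proposition}

\subsection{E-process construction}

Let $u(\lambda)=e+\log(1/\lambda)$. Define a probability measure on $(0,1)$ and a mixture function by
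\[
\mu(d\lambda)=\frac{d\lambda}{\lambda\,u(\lambda)\log^2u(\lambda)},
\qquad
\Phi(x,n)=\int_0^1\cosh(\lambda x)\,e^{-n\psi(\lambda)}\,\mu(d\lambda)\quad(x,n\ge0).
\]
For deterministic weights $a=(a_t)$ in $[0,1]$, set
\begin{equation}\label{eq:weighted}
C^a_0=0,\qquad C^a_t=(C^a_{t-1}+a_tX_t)_+,\qquad M^a_t=\Phi\Big(C^a_t,\sum_{s\le t}a_s^2\Big).
\end{equation}
Thus $C^a_T=\max_{0\le s\le T}\sum_{s<t\le T}a_tX_t$.

\begin{theorem}\label{thm:valid}
For all such weights, $M^a$ is a nonnegative supermartingale under $H_0$ with $M^a_0=1$.
\end{theorem}

Our detector averages two of these processes. Let $C_t$ and $R_t$ be the reflected sums for $a_t=1$ and $a_t=t^{-1/2}$, respectively, and let $\eta_t=\sum_{s\le t}1/s$. Define
\begin{equation}\label{eq:M}
M_t=\tfrac12\Phi(C_t,t)+\tfrac12\Phi(R_t,\eta_t).
\end{equation}
The first term responds to one strong stretch of text. The second responds to weak signals that recur on many time scales. Algorithm~\ref{alg} gives the resulting test.

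\begin{algorithm}[ht]
\caption{Watermark detection with two reflected sums}\label{alg}
\begin{algorithmic}[1]
\Require Level $\alpha\in(0,1)$.
\State $C\gets0$, $R\gets0$, $\eta\gets0$
\For{$t=1,2,\dots$}
\State Compute $X_t$ from \eqref{eq:score}.
\State $C\gets(C+X_t)_+$, \ $R\gets(R+X_t/\sqrt t)_+$, \ $\eta\gets\eta+1/t$
\If{$\Phi(C,t)+\Phi(R,\eta)\ge2/\alpha$}
\State \Return ``watermarked''
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees}\label{sec:theory}

We first bound the growth of \eqref{eq:M}, and then determine when power one is possible. Define
\[
I(h)=\sup_{0<\lambda<1}\{\lambda h-\psi(\lambda)\},\qquad h\ge0.
\]
This function is continuous and nondecreasing. By \eqref{eq:psi}, it is positive for $h>0$, and $I(h)\sim h^2/(2\sigma^2)$ as $h\downarrow0$.

\begin{theorem}[Growth]\label{thm:growth}
Under the Gumbel-max alternative with any adapted model, almost surely on the event $\{A_T/\sqrt{T\log\log T}\to\infty\}$,
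\[
\liminf_{T\to\infty}\frac{\log M_T}{T\,I(A_T/T)}\ge1.
\]
In particular, for every $h>0$, $\liminf_TT^{-1}\log M_T\ge I(h)>0$ almost surely on $\{\liminf_TA_T/T\ge h\}$.
\end{theorem}

If $\max_wP_t(w)\le1-\Delta$ for all $t$, the last statement applies with $h=-\log(1-\Delta)$. This gives the conclusions of \citet[Theorem~4.1]{luo} with an explicit rate, without $m$-dependence and without a parameter to choose. The theorem also covers streams with $A_T=o(T)$. On those streams, their e-process $\prod_{t\le T}(1-\lambda)(1-Y_t)^{-\lambda}$ tends to zero for every $\lambda\in(0,1)$; see Appendix~\ref{app:growth}.

The next two theorems are our main results. They locate the point at which power one is lost.

\begin{theorem}[Key-blind models]\label{thm:blind}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Under the Gumbel-max alternative with any key-blind model, $\sup_TM_T=\infty$ almost surely on the event
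\[
\limsup_{T\to\infty}\Big(\frac{A_T}{\sigma\sqrt T}-\sqrt{2\log\log T}\Big)>-\infty.
\]
\item For every function $\omega(T)\to\infty$ and every $\varepsilon>0$, there is an $\varepsilon$-hidden key-blind model for which, almost surely,
\[
A_T\ge\sigma\sqrt T\big(\sqrt{2\log\log T}-\omega(T)\big)\quad\text{for infinitely many }T.
\]
\end{enumerate}
\end{theorem}

In the model of part (b), $(P_t)$ is a function of $\Xi$ alone. By conditioning on $\Xi$, any given level-$\alpha$ test has power at most $\alpha+\varepsilon$ against some deterministic sequence with the stated entropy. Assuming $m$-dependence would therefore not lower the threshold. Comparing the two experiments also shows what is lost by using the Gumbel-max pivot: the best unbiased decoder, with the best detector, lowers the threshold only by the factor $\sqrt{1-1/N}$.

\begin{theorem}[Models with feedback]\label{thm:feedback}
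\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Under the Gumbel-max alternative with any adapted model, $\sup_TM_T=\infty$ almost surely on the event
\[
\limsup_{T\to\infty}\frac{A_T}{\sqrt{T\log\log T}}>(1+\sqrt2)\,\sigma.
\]
\item For every $\varepsilon>0$, there is an $\varepsilon$-hidden adapted model for which this upper limit is at least $(1+\sqrt2)\sigma$ almost surely. In this model, $P_t$ depends only on $\Xi$ and $O_1,\dots,O_{t-1}$.
\end{enumerate}
\end{theorem}

In the pivot experiment, feedback thus raises the critical constant from $\pi/\sqrt3\approx1.81$ to $(1+\sqrt2)\pi/\sqrt6\approx3.10$. The constant can be understood as follows. There are about $K=\log T$ geometric time scales before time $T$. At a given scale, a standardized score of up to $\sqrt{2\log K}$ is consistent with the null. A generator with feedback can hide further entropy by continuing to emit it only while the noise is unusually negative. However, it can try this on only about $\sqrt K$ scales, since more attempts are exposed by $R_T$. The most negative noise in that many attempts has size $(2\log\sqrt K)^{1/2}=\sqrt{\log K}$. The two contributions add to $(\sqrt2+1)\sqrt{\log K}$.

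Theorems~\ref{thm:blind} and~\ref{thm:feedback} require large entropy only along a subsequence. Less entropy is needed if it is present at all large times.

\begin{theorem}[Integral test]\label{thm:integral}
Let $g:\mathbb N\to(0,\infty)$ be nondecreasing and unbounded.
\begin{enumerate}[label=(\alph*)]
\item If $\sum_Tg(T)^2/T^2=\infty$, there are weights $a$, depending only on $g$, with the following property. Under the Gumbel-max alternative with any adapted model, $M^a_T\to\infty$ almost surely on $\{\liminf_TA_T/g(T)>0\}$.
\item If $\sum_Tg(T)^2/T^2<\infty$, then for every $\varepsilon>0$ there is an $\varepsilon$-hidden key-blind model with independent $P_t$ such that, almost surely, $A_T\ge g(T)$ for all large $T$.
\end{enumerate}
\end{theorem}

For $g(T)\asymp\sqrt T/(\log T)^\beta$, power one can be guaranteed exactly when $\beta\le1/2$. Feedback has no effect on this criterion. For $\beta<1/2$, the detector \eqref{eq:M} already has power one without knowing $g$; see Appendix~\ref{app:upper}.

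These results are sharp among conditions on $A_T$ of the stated forms. Particular models below the thresholds can still be detectable through finer features of $P_t$, such as those used by \citet{lattimore}. We do not claim that the rate $I(h)$ is optimal at a fixed $h$, and we do not determine the second-order term of the threshold under feedback.

\appendix

\section{Proofs for Section~\ref{sec:method}}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
Condition on $\F_{t-1}$ and drop the index $t$. The coordinates of $z$ are independent $\mathrm{Exp}(1)$ variables. On $\{W=w\}$, define $z'$ by
\[
z_w=P(w)z'_w,\qquad z_v=z'_v+P(v)z'_w\quad(v\ne w).
\]
The map $z'\mapsto z$ is a linear bijection from $(0,\infty)^N$ onto the region where $w$ is the unique winner. It has determinant $P(w)$ and preserves the sum of the coordinates. Hence $(W,z')$ has joint density $P(w)\exp(-\sum_vz'_v)$. In other words, $W\sim P$, and $z'$ is an independent vector with the same law as $z$.

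Write \eqref{eq:score} as $X=\chi(W,z)$, and put $\xi=\chi(W,z')$ and $\ell=X-\xi$. For each $w$, $\chi(w,z')$ has law $\nu$, which proves (a).

The function $\chi(w,\cdot)$ decreases in coordinate $w$ and is nondecreasing in the others. Since $z_W\le z'_W$ and $z_v\ge z'_v$ for $v\ne W$, we get $\ell\ge0$. In the pivot experiment $\ell=-\log P(W)$, so $\E X=\E\ell=H(P)$. The two scores in \eqref{eq:score} differ by $N^{-1}\sum_v\log z_v+\gamma$, which has mean zero. Thus $\E\ell=H(P)$ in the full experiment too. Finally, $|\chi(w,z)|\le1+2\max_v|\log z_v|$ and $\E e^{|\log z_v|/2}<\infty$. Therefore $\E e^{|X|/4}$ and $\E e^{|\xi|/4}$ are bounded in terms of $N$, and Cauchy--Schwarz completes (b).

For a key-blind model, write $P_t=p_t(\cdot\mid\Xi,W_{<t})$. Iterating (a) gives, for Borel sets $D_t$,
\[
\PP(W_t=w_t,\ \xi_t\in D_t\text{ for all }t\le T\mid\Xi)=\prod_{t\le T}p_t(w_t\mid\Xi,w_{<t})\,\nu(D_t).
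\]
So $(\xi_t)$ is independent of $(\Xi,(W_t))$, which proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
We have $\cosh(y_+)\le\cosh y$ for all real $y$. For $X\sim\nu$, $x\ge0$, $a\in[0,1]$ and $\lambda\in(0,1)$, \eqref{eq:psi} then gives
\[
\E\cosh\big(\lambda(x+aX)_+\big)\le\tfrac12e^{\lambda x+\psi(a\lambda)}+\tfrac12e^{-\lambda x+\psi(-a\lambda)}\le\cosh(\lambda x)\,e^{a^2\psi(\lambda)}.
\]
Thus $\cosh(\lambda C^a_t)\exp\{-\psi(\lambda)\sum_{s\le t}a_s^2\}$ is a null supermartingale starting at one. Integrate it against $\mu$.
\end{proof}

\section{Proof of Theorem~\ref{thm:growth}}\label{app:growth}

Put $B_T=\sum_{t\le T}\xi_t$ and $L_T=\sum_{t\le T}\ell_t$. Then $B$ is a random walk with respect to $(\F_t)$, $L$ is nondecreasing, and $C_T\ge B_T+L_T$. Constants in almost sure $O(\cdot)$ bounds may be random.

\begin{lemma}\label{lem:LA}
Almost surely, $\ell_T=O(\log T)$ and $|L_T-A_T|=O((1+A_T\log T)^{2/3})$. In particular, $L_T/A_T=1+O(T^{-1/10})$ along the times at which $A_T\ge T^{1/3}$.
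\end{lemma}

\begin{proof}
The exponential moment in Proposition~\ref{prop:split}(b) gives $\PP(\ell_t>16\log t)=O(t^{-2})$, so the first claim follows from Borel--Cantelli. Splitting at $\ell_t=32\log(t+1)$, the same moment bound gives
\[
\E[\ell_t^2\mid\F_{t-1}]\le32H(P_t)\log(t+1)+O(t^{-2}).
\]
The martingale $L-A$ therefore has predictable quadratic variation $V_T=O(1+A_T\log T)$. Since $\sum_t(V_t-V_{t-1})(1+V_t)^{-4/3}\le3$, the series $\sum_t(\ell_t-H(P_t))(1+V_t)^{-2/3}$ converges almost surely. Summation by parts yields $L_T-A_T=O((1+V_T)^{2/3})$.
\end{proof}

\begin{lemma}\label{lem:mix}
There are constants $n_0,c_0$ such that, for real $n\ge n_0$, $x\ge0$, $\delta\in(0,1/2]$ and $\lambda\in[1/n,1)$,
\[
\log\Phi(x,n)\ge(1-\delta)\lambda x-n\psi(\lambda)-\log\log n-2\log\log\log n-\log(1/\delta)-c_0.
\]
Consequently $\Phi(b(n),n)\to\infty$, where $b(n)=\sigma\sqrt n(\sqrt{2\log\log n}+1)$.
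\end{lemma}

\begin{proof}
On $[(1-\delta)\lambda,\lambda]$, the integrand of $\Phi$ is at least $\frac12\exp\{(1-\delta)\lambda x-n\psi(\lambda)\}$, and $u\le2\log n$ for large $n$. This interval has $\mu$-measure at least $\delta/\{2\log n\cdot\log^2(2\log n)\}$, which proves the inequality.

Now take $y=\sqrt{2\log\log n}+1$, $x=b(n)$, $\lambda=y/(\sigma\sqrt n)$ and $\delta=y^{-2}$. Then $(1-\delta)\lambda x=y^2-1$ and $n\psi(\lambda)=y^2/2+o(1)$. The lower bound becomes $\sqrt{2\log\log n}-O(\log\log\log n)$, which tends to infinity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
By \eqref{eq:psi}, $I(ah)\ge a^2I(h)$ for $a\in[0,1]$. In particular, $I(h)\ge h^2I(\log N)/\log^2N$ on $[0,\log N]$. On the event in the theorem, it follows that $TI(A_T/T)/\log\log T\to\infty$.

Fix $\delta\in(0,1/2]$. The law of the iterated logarithm for $B$ and Lemma~\ref{lem:LA} give $C_T\ge(1-\delta)A_T$ for large $T$. By Lemma~\ref{lem:mix},
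\[
\log M_T\ge\sup_{1/T\le\lambda<1}\{(1-\delta)^2\lambda A_T-T\psi(\lambda)\}-O(\log\log T).
\]
The supremum over all of $(0,1)$ is at least $(1-\delta)^4TI(A_T/T)$, which tends to infinity. Values $\lambda<1/T$ give at most $\log N$, so the two suprema agree for large $T$. Letting $\delta\downarrow0$ proves the first claim. The second follows because $I$ is continuous and nondecreasing.
\end{proof}

We also verify the comparison made after the theorem. Concavity gives $1-e^{-pz}\ge p(1-e^{-z})$ for $p\in[0,1]$. In the pivot experiment, this yields
\[
-\log(1-Y_t)\le\ell_t-\log\big(1-e^{-z'_{t,W_t}}\big).
\]
The variables $-\log(1-e^{-z'_{t,W_t}})$ are i.i.d.\ $\mathrm{Exp}(1)$. On $\{A_T=o(T)\}$ we have $L_T=o(T)$ by Lemma~\ref{lem:LA}. The e-process of \citet{luo} then has upper log-growth rate at most $\lambda+\log(1-\lambda)<0$.

\section{Proofs of the power-one statements}\label{app:upper}

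\begin{proof}[Proof of Theorem~\ref{thm:blind}(a)]
Condition on a sequence $(P_t)$ in the stated event. There are a constant $c$ and times $T_j\to\infty$, determined by $(P_t)$, with $A_{T_j}\ge\sigma\sqrt{T_j}(\sqrt{2\log\log T_j}-c)$. By Lemma~\ref{lem:LA}, $L_{T_j}$ satisfies the same bound for large $j$ with $c+1$ in place of $c$.

By Proposition~\ref{prop:split}(c), conditioning does not change the law of $B$. For every real $y$, the event $\{\limsup_jB_{T_j}/\sqrt{T_j}\ge y\}$ has positive probability by the central limit theorem, and hence probability one by Kolmogorov's zero--one law. Therefore $C_{T_j}\ge B_{T_j}+L_{T_j}\ge b(T_j)$ infinitely often. Lemma~\ref{lem:mix} gives $\sup_TM_T=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:feedback}(a)]
Let $\Omega_0=\{\sup_TM_T<\infty\}$. By Lemma~\ref{lem:LA}, it suffices to show that $\limsup_TL_T/\sqrt{T\log\log T}\le(1+\sqrt2)\sigma$ almost surely on $\Omega_0$. Fix $\delta\in(0,1)$.

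\emph{Step 1: few scales carry signal.}
On $\Omega_0$, Lemma~\ref{lem:mix} gives $C_T\le b(T)$ and $R_T\le b(\eta_T)$ for all large $T$. Since $\sum_t1/(t\eta_t^{1+2\delta})<\infty$, Kolmogorov's convergence criterion and Kronecker's lemma give $\sum_{t\le T}\xi_t/\sqrt t=o(\eta_T^{1/2+\delta})$ almost surely. Also $R_T\ge\sum_{t\le T}(\xi_t+\ell_t)/\sqrt t$. Thus
\begin{equation}\label{eq:weightedsum}
\sum_{t\le T}\ell_t/\sqrt t=O\big((\log T)^{1/2+\delta}\big)\quad\text{almost surely on }\Omega_0.
\end{equation}
Let $t_k=\lceil(1+\delta)^k\rceil$, and call $k$ \emph{active} if $L_{t_k}\ge\sqrt{t_k}$. We have $\sum_{k:t_k\ge t}t_k^{-1/2}\le c_\delta t^{-1/2}$ for a constant $c_\delta$. The number of active $k\le K$ is therefore at most
\[
\sum_{k\le K}\frac{L_{t_k}}{\sqrt{t_k}}\le c_\delta\sum_{t\le t_K}\frac{\ell_t}{\sqrt t}=O(K^{1/2+\delta}).
\]
Summing over dyadic ranges of $k$ gives
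\begin{equation}\label{eq:active}
\sum_{k\text{ active}}k^{-1/2-2\delta}<\infty\quad\text{almost surely on }\Omega_0.
\end{equation}

\emph{Step 2: the noise after activation.}
Define $\rho_k=\min\{t_k,\inf\{t:L_t\ge\sqrt{t_k}\}\}$. These bounded stopping times are nondecreasing in $k$, and $\{k\text{ active}\}\in\F_{\rho_k}$. Put
\[
x_k=\sigma\sqrt{(1+5\delta)t_k\log k},\qquad D_k=\{k\text{ active},\ B_{\rho_k}-B_{t_k}>x_k\},\qquad p_k=\PP(D_k\mid\F_{\rho_k}).
\]
The increments of $B$ after $\rho_k$ are i.i.d.\ and independent of $\F_{\rho_k}$. Chernoff's bound with $\lambda=x_k/(\sigma^2t_k)$, together with \eqref{eq:psi}, gives for all large $k$
\[
p_k\le\one\{k\text{ active}\}\,e^{-\lambda x_k+t_k\psi(\lambda)}\le\one\{k\text{ active}\}\,k^{-1/2-2\delta}.
\]
The partial sum $\sum_{j\le k}p_j$ is $\F_{\rho_k}$-measurable. Hence, for every integer $m\ge1$,
\[
\E\sum_k\one_{D_k}\one\Big\{\sum_{j\le k}p_j\le m\Big\}=\E\sum_kp_k\one\Big\{\sum_{j\le k}p_j\le m\Big\}\le m.
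\]
So almost surely on $\{\sum_kp_k<\infty\}$, only finitely many $D_k$ occur. By \eqref{eq:active}, this applies on $\Omega_0$.

\emph{Step 3: conclusion.}
If $k$ is inactive, then $L_{t_k}<\sqrt{t_k}$. If $k$ is active, then $L_{\rho_k}\le\sqrt{t_k}+\ell_{\rho_k}$. Almost surely on $\Omega_0$, for all large active $k$,
\[
L_{t_k}=L_{\rho_k}+\sum_{\rho_k<t\le t_k}X_t+(B_{\rho_k}-B_{t_k})
\le\sqrt{t_k}+O(\log t_k)+C_{t_k}+x_k.
\]
Now $C_{t_k}\le b(t_k)$, $\log k\sim\log\log t_k$, and $t_{k+1}/t_k\to1+\delta$. Since $L$ is nondecreasing,
\[
\limsup_{T\to\infty}\frac{L_T}{\sqrt{T\log\log T}}\le\sigma\sqrt{1+\delta}\,\big(\sqrt2+\sqrt{1+5\delta}\big).
\]
Let $\delta\downarrow0$ along a sequence.
\end{proof}

The bound \eqref{eq:weightedsum} also justifies the remark after Theorem~\ref{thm:integral}. Suppose $A_T\ge c\sqrt T/(\log T)^\beta$ for large $T$, with $c>0$ and $\beta<1/2$. Lemma~\ref{lem:LA} and summation by parts give, for some $c'>0$ and all large $T$,
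\[
\sum_{t\le T}\ell_t/\sqrt t\ge\sum_{t<T}L_t\big(t^{-1/2}-(t+1)^{-1/2}\big)\ge c'(\log T)^{1-\beta}.
\]
This is incompatible with \eqref{eq:weightedsum} for small $\delta$, so $\sup_TM_T=\infty$ almost surely on this event.

For Theorem~\ref{thm:integral} we use the dual form of Hardy's inequality \citep[Chapter~IX]{hlp}: for nonnegative $(y_s)$,
\begin{equation}\label{eq:hardy}
\sum_{t\ge1}\Big(\sum_{s\ge t}\frac{y_s}{s}\Big)^2\le4\sum_{s\ge1}y_s^2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:integral}(a)]
Put $d_s=g(s)/s$ and $y_s=d_s/(1+\sum_{j\le s}d_j^2)$. A telescoping bound gives $\sum_sy_s^2\le1$. Since $\sum_sd_s^2=\infty$, the Abel--Dini theorem gives $\sum_sy_sd_s=\infty$. Take $a_t=\frac12\sum_{s\ge t}y_s/s$. By \eqref{eq:hardy}, $\sum_ta_t^2\le1$, so $a_t\in[0,1]$.

On the stated event,
\[
\sum_ta_tH(P_t)=\frac12\sum_sy_s\frac{A_s}{s}=\infty.
\]
The martingale $\sum_{t\le T}a_t(X_t-H(P_t))$ is bounded in $L^2$ and converges almost surely. Hence $C^a_T\ge\sum_{t\le T}a_tX_t\to\infty$, and $M^a_T\ge\Phi(C^a_T,1)\to\infty$.
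\end{proof}

\section{Proofs of the impossibility statements}

In the full experiment, fix any unbiased decoder $S$. Call a step \emph{idle} if $P_t$ is the point mass at a fresh uniform token, stored in $\Xi$. At an idle step, $O_t$ has its $\PP_0$-law and is independent of the earlier observations. We write $\E_0$ for expectation under $\PP_0$.

\subsection{A least favorable NTP distribution}

\begin{lemma}\label{lem:prior}
For small $h>0$, there is a law $\Pi_h$ on NTP distributions with at most two possible tokens such that
\[
\E_{P\sim\Pi_h}H(P)=h+O(h^2\log(1/h)).
\]
If $P\sim\Pi_h$ independently of $\zeta$, the watermarked observation has a density $q_h$ with respect to its $\PP_0$-law, and
\[
\|q_h-1\|_\infty=O(h\log(1/h)),\qquad \E_0(q_h-1)^2\le h^2/\sigma^2.
\]
\end{lemma}

\begin{proof}
Put $\lambda=6h/\pi^2$, $x_0=\log(1/\lambda)$ and $F(x)=1/(1+e^{-x})$. For $i\ne j$, let $p_{ij}(x)$ give mass $F(x)$ to $i$ and $1-F(x)$ to $j$. With probability $\lambda x_0$, let $P=p_{ij}(x)$, where $(i,j)$ is a uniform ordered pair of distinct tokens and $x$ is uniform on $[-x_0,x_0]$. Otherwise let $P$ be the point mass at a uniform token.

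The mean entropy is $\lambda\int_0^{x_0}H(p_{ij}(x))\,dx$. The substitution $p=F(x)$ gives
\[
\int_0^\infty H(p_{ij}(x))\,dx=\int_0^1\frac{-\log p}{1-p}\,dp=\frac{\pi^2}6,
\]
and the integral over $(x_0,\infty)$ is $O(x_0e^{-x_0})$. This proves the first claim.

\emph{Pivot experiment.}
By the proof of Proposition~\ref{prop:split}, the pivot has density $\sum_{w:P(w)>0}y^{1/P(w)-1}$ given $P$. For $P=p_{ij}(x)$, this is $f_x(y)=y^{e^x}+y^{e^{-x}}$. Hence $q_h=1+\lambda s$, where $s(y)=\int_0^{x_0}(f_x(y)-1)\,dx$, and $|s|\le x_0$. With $z=-\log y$, a classical identity for the exponential integral \citep[Section~5.1]{as} gives
\[
\int_0^\infty(f_x(y)-1)\,dx=\int_z^\infty\frac{e^{-u}}u\,du-\int_0^z\frac{1-e^{-u}}u\,du=-\log z-\gamma.
\]
The right side is the score $X$. Each $f_x$ increases in $y$, so both $s$ and $X-s$ are increasing functions of $y$. Both have null mean zero. Chebyshev's association inequality gives $\E_0[s(X-s)]\ge0$, and thus $\E_0s^2\le\E_0X^2=\pi^2/6$. Finally, $\lambda^2\pi^2/6=h^2/\sigma^2$.

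\emph{Full experiment.}
Define
\[
D_{ij}(\zeta)=\int_{-x_0}^{x_0}\one\{S(p_{ij}(x),\zeta)=i\}\,dx-x_0,\qquad d_i=\sum_{j\ne i}D_{ij}.
\]
Unbiasedness gives $\E D_{ij}=0$. Since $p_{ij}(x)=p_{ji}(-x)$, it also gives $D_{ij}=-D_{ji}$ almost surely. Averaging over $P$,
\[
\PP(W=i\mid\zeta)=\frac{1-\lambda x_0}N+\frac{\lambda}{N(N-1)}\sum_{j\ne i}(x_0+D_{ij}).
\]
Therefore $q_h(i,\zeta)=1+\lambda d_i/(N-1)$, and $|q_h-1|\le\lambda x_0$.

Two events of probabilities $F(x)$ and $F(x')$ have indicator covariance at most $F(x\wedge x')-F(x)F(x')$, which is nonnegative. Hence
\[
\E D_{ij}^2\le\iint_{\mathbb R^2}\{F(x\wedge x')-F(x)F(x')\}\,dx\,dx'=\frac{\pi^2}3,
\]
because the integral is the variance of the logistic law, by Hoeffding's covariance identity. Antisymmetry gives $\sum_id_i=0$, so $\sum_{i<j}(d_i-d_j)^2=N\sum_id_i^2$. By Cauchy--Schwarz,
\[
\sum_id_i^2=\sum_{i<j}D_{ij}(d_i-d_j)\le\Big(\sum_{i<j}D_{ij}^2\Big)^{1/2}\Big(N\sum_id_i^2\Big)^{1/2}.
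\]
Thus $\sum_id_i^2\le N\sum_{i<j}D_{ij}^2$, and
\[
\E_0(q_h-1)^2=\frac{\lambda^2}{N(N-1)^2}\,\E\sum_id_i^2\le\frac{N}{N-1}\,\frac{\pi^2\lambda^2}{6}=\frac{h^2}{\sigma^2}.\qedhere
\]
\end{proof}

\subsection{Blocks and stages}\label{app:stages}

Let $T_k=(k!)^2$. \emph{Block} $k$ consists of the times in $(T_{k-1},T_k]$ and has length $n_k=(1-k^{-2})T_k$. \emph{Stage} $K$ consists of the blocks $K<k\le2K$. All asymptotics below are as $K\to\infty$, uniformly over these blocks. Since $\log T_k\asymp k\log k$,
\begin{equation}\label{eq:scales}
\sqrt{\log\log T_k}=\sqrt{\log K}+o(1).
\end{equation}

Given $\theta=\theta_K\asymp\sqrt{\log K}$, put $h_k=\sigma\theta/\sqrt{n_k}$. For each $t$ in block $k$, store an independent draw $P_t^\circ\sim\Pi_{h_k}$ in $\Xi$. Our models either use $P_t=P^\circ_t$ or are idle at time $t$. By Lemma~\ref{lem:prior},
\begin{equation}\label{eq:blockchi}
n_k\,\E_0(q_{h_k}-1)^2\le\theta^2,\qquad \theta^2\|q_{h_k}-1\|_\infty\to0.
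\end{equation}

Call a block \emph{complete} if $P_t=P_t^\circ$ throughout it. The sum of $H(P_t^\circ)$ over block $k$ has mean $\sigma\sqrt{T_k}(\theta+o(1))$. Its variance is at most its mean, because $0\le H(P^\circ_t)\le1$. By Chebyshev's inequality, the sum is below $\sigma\sqrt{T_k}(\theta-1)$ with probability $O(\theta/k!)$. A union bound shows that, with probability tending to one,
\begin{equation}\label{eq:complete}
A_{T_k}\ge\sigma\sqrt{T_k}\,(\theta-1)\quad\text{for every complete block $k$ of the stage.}
\end{equation}

In each of the next two proofs, we give a rule for running stage $K$ that uses only fresh randomness and observations from that stage. It has two properties:
\begin{enumerate}[label=(S\arabic*)]
\item the total variation distance between the law of the observations in the stage and their $\PP_0$-law tends to zero;
\item with probability tending to one, some block is complete.
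\end{enumerate}
To build the model, choose disjoint stages $K_1<K_2<\cdots$ and keep all other steps idle. Take $K_i$ so large that the distance in (S1) is at most $\varepsilon2^{-i}$, and that the event in (S2) and \eqref{eq:complete} hold together with probability at least $1-2^{-i}$. The rule may depend on $i$. Observations in different stages are independent, so the model is $\varepsilon$-hidden. By Borel--Cantelli, almost surely all but finitely many stages contain a complete block satisfying \eqref{eq:complete}.

\subsection{Proof of Theorem~\ref{thm:blind}(b)}

Choose $s=s_K\to\infty$ with $s\le(\log K)^{1/4}$ and $s+2\le\inf_{T>T_K}\omega(T)$. Put $\theta=\sqrt{2\log K}-s$. Pick one block of the stage uniformly at random, use $P^\circ_t$ throughout it, and keep the others idle. This rule is key-blind, and (S2) is immediate. For large $K$, \eqref{eq:scales} gives
\[
\theta-1\ge\sqrt{2\log\log T_k}-\omega(T_k),
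\]
so \eqref{eq:complete} yields the required entropy. It remains to prove (S1).

The likelihood ratio of the stage is $K^{-1}\sum_k\Lambda_k$, where $\Lambda_k$ is the product of $q_{h_k}(O_t)$ over block $k$. The $\Lambda_k$ are independent under $\PP_0$. Let $d\PP_k=\Lambda_k\,d\PP_0$. As $w\to0$,
\[
(1+w)\log(1+w)=w+w^2/2+O(|w|^3),\qquad(1+w)\log^2(1+w)=w^2+O(|w|^3).
\]
By \eqref{eq:blockchi}, under $\PP_k$ the variable $\log\Lambda_k$ has mean at most $\theta^2/2+o(1)$ and, for large $K$, variance at most $2\theta^2$. Since $\log K\ge\theta^2/2+s\theta$, the level $\log K-s$ exceeds this mean by at least $s\theta/2$. Chebyshev's inequality gives
\[
\PP_k(\Lambda_k>Ke^{-s})\le8/s^2.
\]
Let $\Lambda'_k=\Lambda_k\one\{\Lambda_k\le Ke^{-s}\}$. Then $\E_0(\Lambda_k-\Lambda'_k)\le8/s^2$ and $\E_0(\Lambda_k')^2\le Ke^{-s}$. The average of the $\Lambda'_k$ thus has null variance at most $e^{-s}$, and
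\[
\E_0\Big|K^{-1}\sum_k\Lambda_k-1\Big|\le16/s^2+e^{-s/2}\to0.
\]
This proves (S1). \qed

\subsection{Proof of Theorem~\ref{thm:feedback}(b)}

Fix $\kappa\in(0,1+\sqrt2)$ and put $\theta=\kappa\sqrt{\log K}$. Then $\beta=(\sqrt2-1)^2\kappa^2/2$ is less than $1/2$. Choose $\delta>0$ with $\beta+3\delta<1/2$, and let $r=2-\sqrt2$.

\emph{Step 1: an attempt on one block.}
Write $n=n_k$, $q=q_{h_k}$ and $v=\E_0(q-1)^2$. Let $\Lambda_j$ be the product of $q(O_t)$ over the first $j$ times of the block. Define
\[
c=-\frac{\log\E_0q^r}{2-r},
\]
which is nonnegative by Jensen's inequality. Since $\|q-1\|_\infty\to0$, Taylor expansion gives
\begin{equation}\label{eq:c}
c=\frac{r(1-r)}{2(2-r)}\,v+o(v)=\frac{(\sqrt2-1)^2}{2}\,v+o(v)=\Big(r-\frac12\Big)v+o(v).
\end{equation}
By \eqref{eq:blockchi}, $nv\le\kappa^2\log K$, and so $nc\le(\beta+o(1))\log K$.

Let $\rho$ be the first $j\le n$ with $\log\Lambda_j>jc+\delta\log K$, and set $\rho=n$ if there is none. An \emph{attempt} uses $P^\circ_t$ for the first $\rho$ steps of the block and is idle afterwards. The likelihood ratio of an attempted block is $\Lambda_\rho$, and the block is complete if $\rho=n$.

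\emph{Step 2: an attempt has a small second moment.}
For large $K$ we have $\log q\le1$, so $\log\Lambda_\rho\le\rho c+\delta\log K+1$. By the definition of $c$, the process $\Lambda_j^re^{(2-r)cj}$ is a $\PP_0$-martingale with mean one. Optional stopping gives
\begin{equation}\label{eq:second}
\E_0\Lambda_\rho^2\le(eK^\delta)^{2-r}\,\E_0\big[\Lambda_\rho^re^{(2-r)c\rho}\big]\le e^2K^{2\delta}.
\end{equation}

\emph{Step 3: the probability of completion.}
Let $\mathbb Q_1$ and $\mathbb Q_r$ be the laws under which the $n$ observations are i.i.d.\ with densities $q$ and $q^r/\E_0q^r$, respectively. Under $\mathbb Q_r$, Taylor expansion shows that $\log q$ has mean $(r-1/2)v+o(v)$ and variance $O(v)$. By \eqref{eq:c}, this mean is $c+o(v)$. Since $nv=O(\log K)$, Kolmogorov's maximal inequality shows that the event
\[
G=\Big\{\max_{j\le n}|\log\Lambda_j-jc|\le\delta\log K\Big\}
\]
has $\mathbb Q_r(G)\to1$. On $G$ we have $\rho=n$, so $G$ has the same probability under an attempt as under $\mathbb Q_1$. Also, on $G$,
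\[
\frac{d\mathbb Q_1}{d\mathbb Q_r}=\Lambda_n^{1-r}e^{-(2-r)nc}\ge\exp\{-nc-(1-r)\delta\log K\}.
\]
Hence, for large $K$, an attempt completes its block with probability at least $K^{-\beta-\delta}$.

\emph{Step 4: the stage.}
Attempt each block independently with probability $f=K^{-1/2-2\delta}$, using coins stored in $\Xi$, and keep the other blocks idle. The likelihood ratio of the stage is a product of $K$ factors of the form $1-f+f\Lambda_\rho$, which are independent under $\PP_0$. By \eqref{eq:second}, its null second moment is at most
\[
(1+f^2e^2K^{2\delta})^K\le\exp(e^2K^{-2\delta})\to1.
\]
This proves (S1). The probability that no block is complete is at most
\[
(1-fK^{-\beta-\delta})^K\le\exp(-K^{1/2-\beta-3\delta})\to0,
\]
which proves (S2).

Concatenate stages as in Appendix~\ref{app:stages}, using values $\kappa_i\uparrow1+\sqrt2$. By \eqref{eq:scales} and \eqref{eq:complete}, $\limsup_TA_T/\sqrt{T\log\log T}\ge(1+\sqrt2)\sigma$ almost surely. \qed

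\subsection{Proof of Theorem~\ref{thm:integral}(b)}

Put $h_t=2\sum_{s\ge t}g(s)/s^2$. By \eqref{eq:hardy}, $\sum_th_t^2<\infty$. The sequence $(h_t)$ is nonincreasing and $h_T\ge2g(T)/T$, so $\sum_{t\le T}h_t\ge2g(T)\to\infty$.

Keep the steps before a large time $t_0$ idle, and draw $P_t\sim\Pi_{h_t}$ independently for $t\ge t_0$. By Lemma~\ref{lem:prior}, the likelihood ratio up to any finite time has null second moment at most $\exp(\sigma^{-2}\sum_{t\ge t_0}h_t^2)$. The total variation distance for the infinite sequence is the limit of the finite-horizon distances. The model is therefore $\varepsilon$-hidden when $t_0$ is large.

Lemma~\ref{lem:prior} also gives $\E A_T\sim\sum_{t\le T}h_t$. The variables $H(P_t)$ are independent and lie in $[0,1]$, so each has variance at most its mean. Kolmogorov's strong law then gives $A_T/\E A_T\to1$ almost surely. Hence $A_T\ge g(T)$ for all large $T$. \qed

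\end{document}
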